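# On Conditioned Sparse Random Graphs: Hidden Colors and the Exactness of Planting

Claude

*Autonomous unpublished manuscript*

## Abstract

The refined configuration model (RCM) draws node types first and then builds a graph around them. When the types are hidden, this favors graphs that can be typed in many ways, and the bias can be exponentially large. We prove that it disappears in the color limit. A random graph on $t$ nodes, conditioned only on *admitting* a typing with the color limit of a given RCM, is that RCM up to $o(t)$ edges. This holds for every RCM with finitely many types and finite mean degree, with hard constraints allowed and on both sides of the condensation threshold. It follows that an edge-Markov process on the regular tree is typical for random regular graphs exactly when it can be planted by changing $o(t)$ edges. Its sofic entropy is either the annealed entropy or $-\infty$. The proof constructs message passing rules whose first moment bounds are asymptotically exact.

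## 1 Introduction

There are two ways to put hidden structure into a sparse random graph. One can *plant* it, by drawing node types and then edges that fit them. Or one can *condition* on it, by drawing a uniform graph among those for which fitting types exist.

Planted graphs are easy to sample, and the RCM of Pluska and Malhotra (2025) is a general way to produce them. Conditioned graphs express the hypothesis that the structure is present and assume nothing else, but even their number is usually unknown. The two laws differ because planting weights each graph by its number of typings.

We show that they agree, up to $o(t)$ edges, once "fitting" is understood in the sense of color convergence.

### Related Work

**Random Graph Models.** Pluska and Malhotra (2025) introduce color convergence and study which limits the RCM realizes. Bordenave and Caputo (2015) use a closely related model to count graphs with given neighborhood statistics. That count treats the types as visible, whereas ours are hidden. We compare models through couplings with few edge changes, following Bollobás and Riordan (2011). Hirst (2019) constructs such couplings for two-community block models below the Kesten–Stigum threshold.

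**Planting.** Planted and uniform instances can be compared when the number of solutions is close to its mean (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). This *quiet planting* ends at the condensation threshold (Coja-Oghlan et al., 2018). Coja-Oghlan, Krivelevich and Vilenchik (2010) compare planted and uniform colorable graphs at large average degree. Our theorem needs neither regime.

**Typical Processes.** Backhausz and Szegedy (2018) call a process on the regular tree *typical* if random regular graphs can be labeled to approximate it. They give necessary entropy inequalities, related to the $f$-invariant of Bowen (2010).

The closest work to ours is Backhausz, Bordenave and Szegedy (2022). Their Theorem 1.11 gives a sufficient second moment condition for an edge-Markov process to be typical. Their Conjecture 1.4 states that upper and lower sofic entropy always agree. For all edge-Markov processes, we give a necessary and sufficient condition and prove the conjecture.

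**Cavity Method.** We use several known ideas:

- pinning (Montanari, 2008), and its combination with switchings to describe a Gibbs measure by messages (Coja-Oghlan and Perkins, 2019; see also Dominguez and Mourrat, 2024, for block models);
- counting objects derived from solutions instead of the solutions themselves (Maneva and Sinclair, 2008);
- passing from relative entropy to couplings (Marton, 1986; Bobkov and Götze, 1999).

Replicas, pinning and switchings are also used to bound the entropy of a planted model in arXiv:2612.51040. Our main new ingredient is Lemma B.3, a form of endogeny (Aldous and Bandyopadhyay, 2005) that holds uniformly over all precisions.

### Contributions

- We prove that conditioning on a hidden color limit yields the RCM. The RCM is, up to $o(t)$ edges, the unique maximum entropy graph model admitting that color limit, and we give an explicit stability bound (Theorem 3.2).
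- We characterize the RCM color limits that occur in an unconditioned random graph, and we count the typings realizing them (Corollary 3.3, Theorem 3.5, Corollary 3.6).
- We show that for positive Markov chains, the first moment method applied to outputs of message passing gives the exact exponential rate of the probability that a typing exists (Theorem 4.3, Corollary 4.4).

## 2 Background

Graphs are finite multigraphs, and PMF stands for probability mass function. We write $H$ for Shannon entropy, $H_2$ for binary entropy and $\mathrm{KL}$ for relative entropy. The number of nodes may run through any infinite set of integers.

### 2.1 Random Matchings

A degree sequence gives each node an ordered list of stubs, $2m$ in total. We identify a perfect matching $M$ of the stubs with the graph it defines, and write $\bar h$ for the partner of a stub $h$. The uniform law $\mathbb U$ on matchings is the configuration model.

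The relative entropy of a random matching $M$ with respect to $\mathbb U$ is
$$D(M)=\log(2m-1)!!-H(M).$$
By data processing, every event $E$ satisfies
$$\mathbb P(M\in E)\,\log\frac1{\mathbb U(E)}\le D(M)+\log 2. \tag{1}$$

In a *stub model*, every stub carries an ordered pair. Independently for each unordered pair $\{a,b\}$, the stubs carrying $(a,b)$ are joined to those carrying $(b,a)$ by a uniform maximum matching.

### 2.2 Refined Configuration Model and Color Refinement

Let $S$ be a finite or countable set of types and $\mu$ a PMF on $S\times\mathrm{MultiSet}(S)$. In the stub model $\mathsf{RCM}_t(\mu)$, each of $t$ nodes independently draws $(s,A)\sim\mu$ and receives one stub $(s,s')$ for each $s'\in A$. The output is the graph alone, without types.

Let $d_\mu=\mathbb E|A|$, and let $\bar\mu(s,s')$ be the limiting fraction of stubs carrying $(s,s')$. Throughout, $\mu$ is *involution invariant with finite degree*: $\bar\mu$ is symmetric and $d_\mu<\infty$. We exclude the trivial case $d_\mu=0$.

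With its types displayed, the RCM converges locally in probability to a Galton–Watson tree $T_\mu$ (cf. Pluska and Malhotra, 2025, Theorem 4.4). Its root is drawn from $\mu$. A free stub $(s,s')$ leads to a new node, drawn from $\mu$ weighted by its number of stubs $(s',s)$. One of those stubs is used for the connection.

In a typed graph, the refinement color $\mathsf{cr}_0(v)$ is the type of $v$. The color $\mathsf{cr}_{k+1}(v)$ consists of that type and the multiset of colors $\mathsf{cr}_k(w)$ of the neighbors. Let $c_k^\mu$ be the PMF of $\mathsf{cr}_k$ at the root of $T_\mu$.

### 2.3 Edit Distance

Let $\mathrm{ed}(G,G')$ be the least number of edge insertions and deletions that make $G$ and $G'$ isomorphic, ignoring isolated nodes. For random graphs, $\mathcal W(G,G')$ is the infimum of $\mathbb E\,\mathrm{ed}(G,G')$ over couplings. Two models on $t$ nodes are *equivalent* if $\mathcal W=o(t)$.

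## 3 Conditioning on Colors

Fix $\mu$. Fix degree sequences on $t$ nodes whose empirical laws converge to the law of $|A|$ and whose means converge to $d_\mu$. Let $\mathsf{CM}_t\sim\mathbb U$ be their configuration model.

**Definition 3.1.** A typing $V(G)\to S$ is *$k$-accurate* if the empirical PMF of $\mathsf{cr}_k$ is within total variation distance $1/k$ of $c_k^\mu$. Let $Z_k(G)$ be the number of $k$-accurate typings, and let $E_k$ be the event $Z_k>0$.

The events $E_k$ decrease with $k$. They assert that a typing exists, without saying how many there are.

**Theorem 3.2.** *There is $I(\mu)\in[0,\infty]$, depending only on $\mu$ and at most $\frac{d_\mu}{2}H(\bar\mu)$, with the following properties.*

1. *The probability of admitting the color limit has rate $I(\mu)$:*
$$\lim_{k\to\infty}\liminf_{t\to\infty}\frac{-\log\mathbb U(E_k)}t=\lim_{k\to\infty}\limsup_{t\to\infty}\frac{-\log\mathbb U(E_k)}t=I(\mu).$$

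2. *Let $M_t$ be random matchings with $\mathbb P(M_t\in E_k)\to1$ for every $k$ and $D(M_t)/t\to J<\infty$. Then $J\ge I(\mu)$ and*
$$\limsup_{t\to\infty}\frac1t\,\mathcal W\big(M_t,\mathsf{RCM}_t(\mu)\big)\le2\sqrt{d_\mu\,(J-I(\mu))}.$$

3. *If $I(\mu)<\infty$, in particular if $S$ is finite, then*
$$\lim_{k\to\infty}\limsup_{t\to\infty}\frac1t\,\mathcal W\big((\mathsf{CM}_t\mid E_k),\ \mathsf{RCM}_t(\mu)\big)=0.$$

Thus the conditioned law can be sampled approximately by running the RCM, with no search for a typing.

### 3.1 Typical Color Limits

We call $\mu$ *typical* if $\mathbb U(E_k)\to1$ for every $k$.

**Corollary 3.3.** *The following are equivalent:*

- *$\mu$ is typical.*
- *$I(\mu)=0$.*
- *$\mathsf{RCM}_t(\mu)$ is equivalent to $\mathsf{CM}_t$.*

Quiet planting is a familiar way to prove that a structure exists. The corollary shows that, for these color limits, it succeeds whenever the structure exists.

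**Example 3.4.** Prescribing edge counts alone would not give Theorem 3.2. Let $\mu$ describe the symmetric $\pm1$ Markov chain on the $d$-regular tree with edge correlation $\theta=1.2/\sqrt d$, for large $d$.

A minimum bisection of $\mathsf{CM}_t$ has edge correlation about $1.53/\sqrt d$ (Dembo, Montanari and Sen, 2017). Exchanging nodes one pair at a time produces a bisection with correlation $\theta+o(1)$. So conditioning on such a bisection has no effect in the limit.

However, the chain has correlation $\theta^\ell$ at distance $\ell$. The eigenvalue bound of Friedman (2008) allows only $O(\ell(d-1)^{-\ell/2})$. Hence $\mu$ is not typical, and $\mathsf{RCM}_t(\mu)$ is not equivalent to $\mathsf{CM}_t$.

### 3.2 Counting Typings

Suppose $S$ is finite and the degrees are positive and bounded. List the neighbors of the root of $T_\mu$ in random order. The *annealed entropy* is
$$\Sigma(\mu)=H(\text{types of the root and its neighbors}\mid\text{degree})-\tfrac{d_\mu}2H(\bar\mu).$$

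**Theorem 3.5.** *Under these assumptions, let $G_t$ be $\mathsf{RCM}_t(\mu)$ or any equivalent model. Then*
$$\lim_{k\to\infty}\limsup_{t\to\infty}\ \mathbb E\left|\frac1t\log^+Z_k(G_t)-\Sigma(\mu)-I(\mu)\right|=0.$$

So the cost of existence, $I(\mu)$, equals the excess of the planted entropy over the annealed entropy. A positive excess is the usual signature of condensation.

For $d$-regular $\mu$, the trees $T_\mu$ are exactly the edge-Markov processes of Backhausz, Bordenave and Szegedy (2022, Lemma 1.10). Their sofic entropies $\overline h$ and $\underline h$ are the upper and lower limits of the median of $t^{-1}\log Z_k$ on a uniform simple $d$-regular graph, followed by $k\to\infty$.

**Corollary 3.6.** *Let $d\ge3$. Every finite-state edge-Markov process on the $d$-regular tree satisfies*
$$\underline h=\overline h=\begin{cases}\Sigma(\mu)&\text{if }I(\mu)=0,\\-\infty&\text{otherwise.}\end{cases}$$

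## 4 Message Passing Certificates

We derive Theorem 3.2 from a statement about softened models. In this section there are $n$ nodes with degrees at most $\Delta$. The empirical degree law converges to a law with mean $\bar d>0$.

**Definition 4.1.** A *smooth model* is parametrized by:

- a finite alphabet $\mathcal A$ and an exchangeable PMF $q_d$ on $\mathcal A^d$ for each degree $d$;
- a symmetric, strictly positive PMF $\rho$ on $\mathcal A^2$, whose marginal $p$ is the limiting law of the label of a uniform stub when nodes are labeled by the $q_d$.

Put $\kappa(a,b)=\rho(a,b)/(p(a)p(b))$. Each node independently labels its stubs by $\sigma_v\sim q_{d_v}$. The matching is then drawn from
$$\mathbb P(M\mid\sigma)=\frac{\mathbb U(M)}{N(\sigma)}\prod_{\{h,\bar h\}\in M}\kappa(\sigma_h,\sigma_{\bar h}),$$
where $N(\sigma)$ normalizes.

The *tree of the model* starts from a random labeled node. A free stub labeled $a$ gets a partner labeled $b$ with probability $\rho(a,b)/p(a)$. The partner's node is distributed as the node of a uniform stub, conditioned on that stub having label $b$.

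The *branch behind* a stub $h$ of a tree is the component containing $h$ after its edge is cut. In a graph with cycles, we use the tree of non-backtracking walks.

**Definition 4.2.** A *message passing rule* $\Phi$ gives each node an independent bit of some fixed bias. It then assigns to each stub a value in a finite set, as a function of the labels and bits in a bounded part of its branch.

For an assignment $V$ of values to stubs, the *star* of a node $v$ is the list $(V_h,V_{\bar h})_{h\in v}$. For a PMF $\lambda$ on stars with mean degree $\bar d$, define
$$F(\lambda)=H(\text{star}\mid\text{degree})-\tfrac{\bar d}2H(V_h,V_{\bar h}),$$
where $h$ is a uniform stub. Let $\lambda_\Phi$ be the star PMF of the output of $\Phi$ on the tree of the model.

The expected number of assignments with star PMF $\lambda$ grows at rate $F(\lambda)$. A graph carrying the hidden labels also carries the output of $\Phi$. So each rule certifies that such graphs have probability at most about $e^{nF(\lambda_\Phi)}$. These certificates lose nothing.

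**Theorem 4.3.** *In every smooth model,*
$$\lim_{n\to\infty}\frac{D(M)}n=K:=\sup_\Phi\big(-F(\lambda_\Phi)\big).$$

The rule in the proof computes rounded posterior messages. A priori these depend on the whole graph, and recording them to high precision might cost a great deal of entropy. One variance estimate removes both problems. It shows that the messages are local functions of the true labels, and that rounded messages far up a branch predict the rounded message at its base, at every precision.

**Corollary 4.4.** *Let $\mu$ describe a stationary reversible Markov chain on the $d$-regular tree, with finitely many states and positive transition probabilities. Then $I(\mu)=\sup_\Phi(-F(\lambda_\Phi))$. In particular, the chain is typical if and only if the output of every message passing rule satisfies the star–edge inequality $F\ge0$.*

## 5 Discussion, Limitations and Broader Impact

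We have identified the RCM with a conditioned random graph, and used this to decide which of its color limits occur without conditioning.

**Limitations and Future Work.** The proof uses compactness and gives no bound on the depth $k$ needed for a given accuracy. We do not identify the conditioned law when $I(\mu)=\infty$. Our results concern color limits of RCMs. We do not prove that sofic and annealed entropy agree for typical processes without a Markov property.

**Broader Impact.** Planted graphs are common benchmarks for graph learning. Theorem 3.2 shows that, for statistics insensitive to $o(t)$ edge changes, an RCM benchmark reflects its stated hidden structure and no additional bias from the sampler.

## A Conditioning Proofs

We use Theorem 4.3 from Proposition A.5 onward. Its proof in Appendix B relies only on Lemmas A.1 and A.4.

### A.1 Counting and Coupling

**Lemma A.1.** *Fix a degree bound and a finite set of values. Under $\mathbb U$, the expected number of assignments with a given attainable empirical star PMF $\lambda$ is $\exp(nF(\lambda)+O(\log n))$. Consequently, every random pair $(M,V)$ with empirical star PMF $\lambda_V$ satisfies*
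$$0\le H(V\mid M)\le D(M)+n\,\mathbb EF(\lambda_V)+O(\log n). \tag{2}$$

*Proof.* Write $(V_h,V_{\bar h})$ on each stub $h$. There are $\exp(nH(\text{star}\mid\text{degree})+O(\log n))$ ways to write pairs on the stubs with star PMF $\lambda$. By Stirling's formula, a uniform matching joins every pair to its reverse with probability $\exp(-mH(V_h,V_{\bar h})+O(\log n))$. This proves the first claim.

There are polynomially many empirical star PMFs. Hence $H(M,V)\le\log(2m-1)!!+n\,\mathbb EF(\lambda_V)+O(\log n)$, which gives (2). ∎

**Lemma A.2.** *Suppose the node lists of two stub models agree, apart from nodes carrying $j$ stubs in total. Then their distance $\mathcal W$ is at most $2j$.*

*Proof.* Add stubs one at a time. If a compatible stub is free, join the new stub to a uniform free one. Otherwise let it exchange roles with a uniform stub carrying the same pair, possibly itself. Both operations keep the maximum matching uniform and change at most two edges. ∎

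**Lemma A.3.** *Let $R$ be a stub model with a fixed node list, all of whose $2m$ stubs are matched. Every random graph $G$ satisfies $\mathcal W(G,R)\le\sqrt{8m\,\mathrm{KL}(G\|R)}$, where graphs are taken up to isomorphism.*

*Proof.* Let $f$ be 1-Lipschitz for $\mathrm{ed}$, and expose the edges of $R$ one at a time. Any two outcomes of a step have completions coupled by one switch, which changes $f$ by at most 4. Hoeffding's lemma gives $\log\mathbb Ee^{z(f(R)-\mathbb Ef(R))}\le2mz^2$.

By the variational formula for relative entropy, $\mathbb Ef(G)-\mathbb Ef(R)\le\mathrm{KL}(G\|R)/z+2mz$ for $z>0$. Optimize over $z$ and apply Kantorovich duality. ∎

**Lemma A.4.** *A smooth model has the following properties.*

1. *Given the pairs $(\sigma_h,\sigma_{\bar h})$, it is a stub model. It converges locally in probability to its tree.*
2. *With $\Sigma=\mathbb E_dH(q_d)-\frac{\bar d}2\mathrm{KL}(\rho\|p\otimes p)$, we have $H(\sigma\mid M)=n\Sigma+D(M)+o(n)$.*
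3. *If the label frequencies of $\tau$ tend to $p$, and $\tau'$ differs from $\tau$ at boundedly many stubs, then $N(\tau')/N(\tau)\to1$.*

*Proof.* Fix labels whose frequencies tend to $p$. By Stirling's formula, the matchings with empirical edge PMF $\rho'$ contribute $\exp(-m\,\mathrm{KL}(\rho'\|\rho)+o(n))$ to $N$. Since $\rho>0$, there are attainable $\rho'$ tending to $\rho$. Hence $\log N=o(n)$, and the edge PMF tends to $\rho$ in probability.

Given the labels and the edge PMF, the matching is uniform. The same holds given all pairs $(\sigma_h,\sigma_{\bar h})$. Exploring from one and from two uniform roots now gives the first claim.

Since $|\log N|=O(n)$ always,
$$D(M)+H(\sigma)-H(\sigma\mid M)=\mathbb E\log\frac{\mathbb P(M\mid\sigma)}{\mathbb U(M)}=m\,\mathrm{KL}(\rho\|p\otimes p)+o(n).$$
This is the second claim.

For the third, it suffices to change one stub $h$ from $a$ to $a'$. Then
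$$\frac{N(\tau')}{N(\tau)}=\mathbb E\left[\frac{\kappa(a',\tau_{\bar h})}{\kappa(a,\tau_{\bar h})}\,\middle|\,\sigma=\tau\right]\longrightarrow\sum_bp(b)\kappa(a',b)=1.\qquad∎$$

**Proposition A.5.** *Let $(M,\sigma)$ be a smooth model. Let $M'$ be a labeled random matching on the same stubs that converges locally in probability to the tree of the model. If $\limsup D(M')/n\le J<\infty$, then $J\ge K$ and*
$$\mathcal W(M',M)\le\sqrt{8mn(J-K)}+o(n).$$

*Proof.* Fix $\eta>0$ and a rule with $F(\lambda_\Phi)\le-K+\eta$. Run it on $M'$. The empirical star PMF $\lambda$ of the output tends to $\lambda_\Phi$ in probability, so (2) gives $J\ge K-\eta$.

Choose uniformly a matching together with an assignment of star PMF $\lambda$, and let $R_\lambda$ be the law of that matching. Up to isomorphism it is a stub model. By Lemma A.1, $R_\lambda\ge\mathbb U\,e^{-nF(\lambda)-O(\log n)}$ on every matching that admits such an assignment. Since $H(\lambda)=O(\log n)$,
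$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(M'\mid\lambda)\,\|\,R_\lambda\big)\le n(J-K+\eta)+o(n).$$
By Lemma A.3 and Jensen's inequality, $M'$ is within $\sqrt{8mn(J-K+\eta)}+o(n)$ of the mixture of the $R_\lambda$.

By Theorem 4.3, the same argument applies to $M$ with $K$ in place of $J$. The two mixtures are $o(n)$ apart by Lemma A.2. Let $\eta\to0$. ∎

### A.2 Accurate Typings

We return to the degree sequences of Section 3. They are uniformly integrable, so small sets of nodes have small neighborhoods of any fixed radius.

**Lemma A.6.** *For every $k$ there is $\beta>0$ such that the following holds for large $t$. If $G,G'$ have $t$ nodes, one of them has the fixed degree sequence, and $\mathrm{ed}(G,G')\le\beta t$, then $Z_k(G)\ge Z_{2k}(G')$.*

*Proof.* Identify the nodes by an optimal bijection. In the graph with the fixed degrees, at most $t/(2k)$ nodes lie within distance $k$ of an endpoint of an edited edge, if $\beta$ is small. Under any typing, all other nodes have the same color $\mathsf{cr}_k$ in both graphs. ∎

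**Lemma A.7.** *Matchings $M_t$ as in Theorem 3.2(2) have typings under which they converge locally in probability to $T_\mu$.*

*Proof.* Take $k_t\to\infty$ slowly and choose a $k_t$-accurate typing whenever one exists. An acyclic ball of radius $r$ is determined by $\mathsf{cr}_r$, so it remains to show that few balls contain cycles.

Suppose a fixed positive fraction of the radius-$r$ balls contain a cycle. By uniform integrability, there are then $j=\lceil\beta t\rceil$ disjoint cycles of length at most $2r+1$ on nodes of degree at most $\Delta$, for constants $\beta>0$ and $\Delta$. Decrease $\beta$ so that these cycles have at most $m/2$ edges.

There are at most $(t\Delta^2)^\ell$ possible cycles of length $\ell$. Any $e\le m/2$ specified stub pairs are present with $\mathbb U$-probability at most $m^{-e}$. So the event has $\mathbb U$-probability at most $C^j/j!=e^{-\Omega(t\log t)}$. By (1), its probability for $M_t$ tends to zero. ∎

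### A.3 Proof of Theorem 3.2

We write $o_\varepsilon(1)$ for an error that vanishes when $t\to\infty$ and then $\varepsilon\to0$.

**A smooth approximation.** Fix $\varepsilon\in(0,1)$. Let $\Delta=\lceil1/\varepsilon\rceil$, and let $S_\varepsilon$ consist of the first $\Delta$ types. Consider two operations:

- Split every node of degree above $\Delta$ into nodes of degree one. This leaves the stubs, and hence $\mathbb U$ and $D$, unchanged.
- Replace every stub label $(s,s')\notin S_\varepsilon^2$ by a new symbol $\diamond$.

Apply them to the typed RCM. Let $q_d$ be the limiting law of the labels at a node of degree $d$, in random order, and let $p$ be the limiting label frequencies. For degrees of limiting frequency zero, choose $q_d$ arbitrarily. Put $(s,s')^\top=(s',s)$ and $\diamond^\top=\diamond$. On the support of $p$, define
$$\rho(a,b)=(1-\varepsilon)\,p(a)\mathbf 1_{b=a^\top}+\varepsilon\,p(a)p(b).$$

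This gives a smooth model $M^\varepsilon$ on the split version of the fixed degree sequence. By Theorem 4.3, the limit $K_\varepsilon=\lim D(M^\varepsilon)/t$ exists and depends only on $\mu$ and $\varepsilon$. Lemma A.4(2) and $H(\sigma\mid M)\le H(\sigma)$ give
$$K_\varepsilon\le\tfrac{d_\mu}2H(p)\le\tfrac{d_\mu}2H(\bar\mu).$$

View $M^\varepsilon$ as a stub model, and identify the pair $(a,a^\top)$ with $a$ for $a\ne\diamond$. For each fixed $(s,A)$ and small $\varepsilon$, it has at least $((1-\varepsilon)^{|A|}\mu(s,A)-o(1))t$ nodes with the corresponding stubs, with high probability. Both it and the RCM have $(d_\mu+o(1))t$ stubs. So their node lists agree apart from $o_\varepsilon(1)t$ stubs in expectation, and Lemma A.2 gives
$$\mathcal W(M^\varepsilon,\mathsf{RCM}_t(\mu))=o_\varepsilon(1)\,t. \tag{3}$$
Undoing the splitting changes $o_\varepsilon(1)t$ edges, so (3) also holds for the unsplit graph.

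**Upper bound on the rate.** Let $\underline I\le\overline I$ be the two double limits in part 1. For fixed $k$, Lemma A.6 and (3) give $\mathbb P(M^\varepsilon\in E_k)=1-o_\varepsilon(1)$. By (1),
$$\overline I\le\liminf_{\varepsilon\to0}K_\varepsilon. \tag{4}$$

**Smoothing an arbitrary model.** Let $M_t$ be as in part 2, with the typing of Lemma A.7. Label each stub by the types at the two ends of its edge, its own first. Produce $M_t'$ in three steps:

1. Order the stubs at each node at random, and apply the two operations above.
2. Rematch the set $B$ of $\diamond$-stubs uniformly.
3. Select each edge independently with probability $\varepsilon$, and rematch the selected stubs uniformly.

Labels outside the support of $p$ occur on $o(t)$ stubs and may be replaced arbitrarily. The three steps change $o_\varepsilon(1)t$ edges in expectation.

Steps 1 and 3 act on matchings by Markov kernels that preserve $\mathbb U$, so they cannot increase $D$. For fixed $B$ the same is true of step 2, if we let it do nothing when $B$ is not a union of edges. Conditioning on $B$ costs at most
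$$H(B)\le2m\,H_2(\mathbb E|B|/2m)=o_\varepsilon(1)\,t.$$
Hence $D(M_t')\le(J+o_\varepsilon(1))t$.

Moreover, $M_t'$ converges locally in probability to the tree of $M^\varepsilon$. To see this, explore from one or two uniform roots and expose the new edges as they are met. An unchanged edge follows the transition law of $T_\mu$. An edge from step 2 leads to a uniform $\diamond$-stub, and an edge from step 3 leads to an asymptotically uniform stub. By local convergence and uniform integrability, the neighborhoods of these stubs are asymptotically independent, with the corresponding size-biased laws. These are the transitions defined by $\rho$.

Proposition A.5 and (3) now give
$$K_\varepsilon\le J+o_\varepsilon(1),\qquad\frac1t\mathcal W(M_t,\mathsf{RCM}_t(\mu))\le2\sqrt{d_\mu\big(J-K_\varepsilon+o_\varepsilon(1)\big)}+o_\varepsilon(1). \tag{5}$$

**Conclusion.** The matching $(\mathsf{CM}_t\mid E_k)$ has $D=-\log\mathbb U(E_k)$. If $\underline I<\infty$, a diagonal subsequence of these matchings satisfies the hypotheses of part 2 with $J=\underline I$. Then (5) gives $\limsup_\varepsilon K_\varepsilon\le\underline I$, an inequality that is trivial if $\underline I=\infty$. Together with (4),
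$$\underline I=\overline I=\lim_{\varepsilon\to0}K_\varepsilon=:I(\mu).$$
This proves part 1 and the bound on $I(\mu)$. Letting $\varepsilon\to0$ in (5) proves part 2.

If part 3 failed, there would be $k_j,t_j\to\infty$ along which the normalized distance stays bounded away from zero and $-t_j^{-1}\log\mathbb U(E_{k_j})\to I(\mu)$. This contradicts part 2. ∎

### A.4 Consequences

When $I(\mu)<\infty$, let $M_t^*=(\mathsf{CM}_t\mid E_{k_t})$, with $k_t\to\infty$ so slowly that $D(M_t^*)/t\to I(\mu)$. By Theorem 3.2(2), it is equivalent to the RCM.

*Proof of Corollary 3.3.* A typical $\mu$ has $I(\mu)=0$ by Theorem 3.2(1). If $I(\mu)=0$, then $M_t^*$ is also equivalent to $\mathsf{CM}_t$, by Lemma A.3. Finally, equivalence of $\mathsf{CM}_t$ and the RCM implies typicality by Lemma A.6. ∎

*Proof of Theorem 3.5.* Apply Lemma A.1, with $V_h$ the type of the node of $h$. Ordering stars at random can only increase $F$. Thus
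$$\mathbb EZ_k(M_t^*)\le\frac{\mathbb EZ_k(\mathsf{CM}_t)}{\mathbb U(E_{k_t})}\le\exp\big(t(\Sigma(\mu)+I(\mu)+o_k(1))\big).$$
Markov's inequality and Lemma A.6 give the required upper bound on $t^{-1}\log^+Z_k(G_t)$ with high probability.

For the lower bound, take $\varepsilon$ so small that no node is split and $\diamond$ does not occur. The constant $\Sigma$ of $M^\varepsilon$ tends to $\Sigma(\mu)$ as $\varepsilon\to0$. Lemma A.4(2) therefore gives
$$H(\sigma\mid M^\varepsilon)=t\big(\Sigma(\mu)+I(\mu)+o_\varepsilon(1)\big).$$

Read a typing from the first coordinates of the labels. For small $\varepsilon$ it is $2k$-accurate with high probability. Together with $M^\varepsilon$, it predicts all but an expected fraction $\varepsilon+o(1)$ of the labels. By Fano's inequality, its entropy given $M^\varepsilon$ is $H(\sigma\mid M^\varepsilon)-o_\varepsilon(1)t$. Hence
$$\mathbb E\log^+Z_{2k}(M^\varepsilon)\ge t\big(\Sigma(\mu)+I(\mu)-o_\varepsilon(1)\big).$$
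By (3) and Lemma A.6, the same bound holds for $Z_k(G_t)$. Since $0\le\log^+Z_k\le t\log|S|$, the two bounds imply the claim. ∎

*Proof of Corollary 3.6.* The $d$-regular configuration model is simple with probability bounded away from zero, so we may work with it. If $I(\mu)>0$, then $Z_k=0$ with high probability for some $k$. If $I(\mu)=0$, apply Corollary 3.3, and Theorem 3.5 with $G_t=\mathsf{CM}_t$. ∎

*Proof of Corollary 4.4.* The chain is the tree of a smooth model in which every stub carries the state of its node. This model lies in each $E_k$ with high probability, so $I(\mu)\le K$ by (1). Lemma A.7 and Proposition A.5, applied to $M_t^*$ with randomly ordered stubs, give $I(\mu)\ge K$. ∎

## B Message Passing Certificate Proofs

We prove Theorem 4.3. Inequality (2) gives $\liminf D(M)/n\ge-F(\lambda_\Phi)$ for every rule. Pass to a subsequence on which $D(M)/n$ tends to its upper limit $K^+$, which is finite by Lemma A.4(2).

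Fix $\eta\in(0,1/4)$. It remains to find a rule with
$$F(\lambda_\Phi)\le-K^++o_\eta(1). \tag{6}$$
Constants $C$ depend only on the smooth model, and $|\cdot|$ is the Euclidean norm.

### B.1 Pinning

*Pin* each node independently with probability $\alpha$. Let $Y_v=\sigma_v$ at pinned nodes, and let $Y_v$ be blank elsewhere. The *posterior* is the law of $\sigma$ given $(M,Y)$. We denote its argument by $\tau$.

For a law $\gamma$ on labelings and stubs $h,g$, put
$$\chi_\gamma(h,g)=\sum_b\gamma(\tau_g=b)\,\big|\gamma(\tau_h\in\cdot\mid\tau_g=b)-\gamma(\tau_h\in\cdot)\big|^2.$$
This is a continuous function of the joint law of $\tau_h$ and $\tau_g$.

**Lemma B.1.** *There is $\alpha=\alpha_n\in[\eta,2\eta]$ such that, for a uniform stub $h$,*
$$\mathbb E\sum_g\chi_{\rm post}(h,g)\le\Delta/\eta. \tag{7}$$
*Consequently, posterior covariances satisfy*
$$\mathbb E\sup_{|f|\le1}\frac1{2m}\sum_{g,b}\mathrm{Cov}(f,\mathbf 1_{\tau_g=b})^2\longrightarrow0. \tag{8}$$

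*Proof.* Let $\beta$ be the posterior marginal at $h$. Let $\beta^{+v}$ and $\beta^{-v}$ be its versions with $v$ pinned and unpinned. Differentiating in the pinning probability, and using orthogonality of martingale increments,
$$\frac d{d\alpha}\mathbb E|\beta|^2=\sum_v\mathbb E|\beta^{+v}-\beta^{-v}|^2\ge\sum_v\mathbb E|\beta^{+v}-\beta|^2\ge\frac1\Delta\,\mathbb E\sum_g\chi_{\rm post}(h,g).$$
Since $0\le|\beta|^2\le1$, the mean value theorem gives (7).

Let $\Gamma$ be the posterior covariance matrix of the indicators $\mathbf 1_{\tau_g=b}$. Its squared Frobenius norm is at most $\sum_{h,g}\chi_{\rm post}(h,g)$, so $\mathbb E\|\Gamma\|_{\rm op}=O(\sqrt n)$. The sum in (8) is at most $\mathrm{Var}(f)\|\Gamma\|_{\rm op}$. ∎

### B.2 Local Structure of the Posterior

The *message* $\nu_h$ is the law of $\tau_h$ after reweighting the posterior by $1/\kappa(\tau_h,\tau_{\bar h})$. It is a function of $(M,Y)$.

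For a set $W$ of nodes, let $\partial W$ be its *outer stubs*: those outside $W$ whose partners lie in $W$. Define a law on the labels of $W$ and $\partial W$ by
$$\gamma_W(\tau)\propto\prod_{v\in W}q_{d_v}(\tau_v)\mathbf 1[\tau_v\text{ agrees with }Y_v]\prod_{\{h,\bar h\}\text{ meeting }W}\kappa(\tau_h,\tau_{\bar h})\prod_{g\in\partial W}\nu_g(\tau_g). \tag{9}$$
Since $\kappa>0$, this law depends continuously on the outer messages.

Let $\sigma'$ be a second posterior sample, independent of $\sigma$ given $(M,Y)$. Let $L_n$ be the empirical law of the rooted graph with marks $(Y,\nu,\sigma,\sigma')$. Degrees are bounded and marks lie in a compact space. So along a subsequence, $\alpha_n\to\alpha$ and $L_n$ converges in distribution to a random unimodular law $L$ on marked trees.

**Lemma B.2.** *Almost surely there are laws $(\pi_a)_{a\in\mathcal A}$ on messages such that, under $L$, every ball $W$ around the root satisfies the following.*

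1. *Its shape, its pins and the labels $\sigma$ on $W$ and $\partial W$ follow the tree of the model with independent pinning. Given these, the outer messages are independent, with $\nu_g\sim\pi_{\sigma_g}$.*
2. *Given its shape, $Y$ on $W$ and the outer messages, the restrictions of $\sigma$ and $\sigma'$ are independent with law $\gamma_W$. For each stub $h$ in $W$, the message $\nu_h$ is the marginal of $\tau_h$ when the factor $\kappa(\tau_h,\tau_{\bar h})$ is removed from (9).*

*Proof.* In the finite graph, let $W$ be a union of balls of fixed radii around finitely many independent uniform roots. With high probability these balls are disjoint trees with no edges between them. Let $g_1,\dots,g_\ell$ be the outer stubs and $h_i=\bar g_i$.

*A switching.* Independently for each $i$, choose $u_i$ uniformly among the stubs at pinned nodes whose partners have label $\sigma_{g_i}$. With high probability there are $\Theta(n)$ choices. Put $b_i=\bar u_i$. With high probability all $u_i,b_i$ are distinct and lie outside $W$. Form $M'$ by replacing the edges $h_ig_i$ and $u_ib_i$ with $h_ib_i$ and $u_ig_i$.

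Every stub keeps the label of its partner. So the switching preserves the weight of the matching and the sets from which the $u_i$ were drawn. On the events just described it is an involution. Therefore $(M',\sigma,Y,\text{roots})$ is within $o(1)$ in total variation of $(M,\sigma,Y,\text{roots})$.

*The posterior after switching.* Remove the factors of the edges $h_ib_i$ from the posterior for $(M',Y)$, and call the result the *cut law*. Its density with respect to the posterior for $(M,Y)$ is proportional to
$$\prod_i\frac{\kappa(\sigma_{u_i},\tau_{g_i})}{\kappa(\tau_{h_i},\tau_{g_i})}\cdot\prod_i\frac1{\kappa(\sigma_{u_i},\tau_{b_i})}. \tag{10}$$
Here we used that the $u_i$ are pinned. The density is bounded above and below.

Outside an event of vanishing probability, $(b_1,\dots,b_\ell)$ has bounded conditional density with respect to independent uniform stubs. Apply (8) successively, with $f$ the indicator of a labeling of $W$, the $g_j$, and $b_1,\dots,b_{i-1}$. It follows that, under the posterior for $(M,Y)$, the $\tau_{b_i}$ are asymptotically independent of each other and of the labels on $W$ and the $g_j$. This holds in total variation, in probability.

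The product form of (10) preserves this independence. Under the cut law, $\tau_{b_i}$ asymptotically has law $\nu_{b_i}$, the message computed in $M$.

In the cut law, the labels inside $W$ interact with those outside only through $1/N(\tau)$. A posterior sample is distributed as $\sigma$, so its label frequencies tend to $p$ in probability. By the bound on (10), this also holds under the cut law. Lemma A.4(3) then shows that $1/N(\tau)$ has a vanishing effect on the law of the labels in $W$.

Now restore the factors of the edges $h_ib_i$. The posterior for $(M',Y)$ on $W$ and its outer stubs is asymptotically (9), with outer messages $\nu_{b_i}$. Removing a single factor identifies the messages of $M'$. At $b_i$ they equal $\nu_{b_i}+o(1)$, and inside $W$ they are asymptotically as in claim 2.

*Passing to the limit.* Since $M'$ and $M$ have asymptotically the same law, this description of the posterior also holds for $M$. For two balls, (9) is a product. Take a continuous test function of a marked ball and subtract its average over $\gamma_W\otimes\gamma_W$. The empirical mean of the difference then has vanishing second moment. A countable dense family of test functions gives claim 2.

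Let $\pi_a^n$ be the empirical law of the messages of $M$ at stubs with label $a$ and a pinned partner. Given $(M,\sigma,Y)$ and the roots, the $\nu_{b_i}$ are independent with laws $\pi^n_{\sigma_{g_i}}$. Given $(M,\sigma,Y)$, the labeled and pinned balls are asymptotically independent copies of balls in the tree, by Lemma A.4(1).

Pass to a subsequence on which $\pi^n$ converges in distribution to some $\pi$. The number of roots and their radii were arbitrary. So the marginals of $L$ in claim 1 have the same joint moments, and hence the same distribution, as the marginals built from $\pi$. This proves claim 1. ∎

### B.3 Predicting Messages

Under $L$, let $h$ be a uniform stub: bias by the degree of the root and choose one of its stubs. We write $\mathbb E_L$ for expectation with $L$ fixed, and $\mathbb E$ for averaging over $L$.

Let $B_k(h)$ consist of the nodes in the branch behind $h$ at distance less than $k$ from the node of $h$. Its *boundary* consists of its outer stubs other than $\bar h$. Let $\gamma$ be the law (9) for $B_k(h)$, with the stub $\bar h$ and its factors omitted. By Lemma B.2, $\nu_h$ is the marginal of $\tau_h$ under $\gamma$. Define
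$$\chi_k(L)=\mathbb E_L\sum_{g\text{ in the boundary}}\chi_\gamma(h,\bar g).$$

For $\delta\in(0,1]$ and $\theta\in[0,1]^{\mathcal A}$, the *rounded message* is $U_g=\lfloor\nu_g/\delta+\theta\rfloor$, taken coordinatewise. Let $\mathcal G_k$ record the shape and pins of $B_k(h)$, and the labels $\sigma$ on it and its boundary. Let $\mathcal F_k$ record, in addition, the rounded messages on the boundary.

**Lemma B.3.** *We have $\sum_k\mathbb E\chi_k(L)<\infty$. Moreover, for all $k,\delta,\theta$,*
$$\mathbb E_L\big|\nu_h-\mathbb E_L[\nu_h\mid\mathcal G_k]\big|^2\le C\chi_k(L),\qquad\mathbb E_L\big|\nu_h-\mathbb E_L[\nu_h\mid\mathcal F_k]\big|^2\le C\delta^2\chi_k(L). \tag{11}$$

*Proof.* With probability $\alpha\ge\eta$, independently of the branch, the node of $\bar h$ is pinned. In that case the limiting posterior on the branch is $\gamma$ reweighted by $\kappa(\tau_h,\sigma_{\bar h})$.

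This reweighting changes probabilities by bounded factors. It acts on the marginal and on the conditional laws of $\tau_h$ by the same bi-Lipschitz map. So it changes each $\chi_\gamma(h,\bar g)$ by at most a constant factor. Different $k$ involve different stubs $\bar g$. Passing to the limit in (7) therefore gives $\sum_k\mathbb E\chi_k(L)\le C/\eta^2$.

Given $\mathcal F_k$, the boundary messages are independent by Lemma B.2(1), and each lies in a known cube of side $\delta$. Resample one of them, replacing $\nu_g$ by $\nu_g'$. After summing over $\tau_g$, this reweights $\gamma$ by $w(\tau_{\bar g})$, where
$$w(b)\propto\frac{\sum_c\kappa(b,c)\nu_g'(c)}{\sum_c\kappa(b,c)\nu_g(c)}$$
is normalized to have mean one. Since $\kappa>0$, we have $|w(b)-1|\le C\delta$. The resulting change in $\nu_h$ is exactly
$$\sum_b\gamma(\tau_{\bar g}=b)\,(w(b)-1)\,\big(\gamma(\tau_h\in\cdot\mid\tau_{\bar g}=b)-\nu_h\big).$$
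By Cauchy–Schwarz, its squared norm is at most $C\delta^2\chi_\gamma(h,\bar g)$.

The Efron–Stein inequality bounds the conditional variance by half the sum of these expected squared changes. This proves the second inequality in (11). The first follows in the same way, with $\delta=1$ and no conditioning on rounded messages. ∎

**Lemma B.4.** *There is $k$ such that, for every $\delta\in(0,1]$, some $\theta$ satisfies $\mathbb E\,H_L(U_h\mid\mathcal F_k)\le\eta$. We may also require that, almost surely, $L$ gives no mass to the discontinuities of the rounding.*

*Proof.* Take $\theta$ uniform. Let $\hat U$ be the rounding of $\hat\nu=\mathbb E_L[\nu_h\mid\mathcal F_k]$. Fix a coordinate $a$ and put $x=|\nu_h(a)-\hat\nu(a)|/\delta$. Then $|U_h(a)-\hat U(a)|\le x+1$.

For $\zeta>0$, this difference vanishes unless $x\ge\zeta$ or $\nu_h(a)/\delta+\theta(a)$ is within $\zeta$ of an integer. By (11), its mean, averaged also over $L$ and $\theta$, is at most
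$$\sqrt{C\,\mathbb E\chi_k}+C\,\mathbb E\chi_k/\zeta^2+2\zeta.$$
This bound does not depend on $\delta$. It becomes arbitrarily small if we choose $\zeta$ small and then $k$ large.

Comparison with a two-sided geometric law bounds the entropy of an integer variable by a concave function of its absolute mean that vanishes at zero. Since $H_L(U_h\mid\mathcal F_k)\le H_L(U_h-\hat U)$, we can make the average of the conditional entropy at most $\eta/2$. The requirement on discontinuities excludes only a null set of $\theta$. ∎

### B.4 Proof of Theorem 4.3

Fix $k$ from Lemma B.4. We choose $\delta$ below, and then $\theta$ from that lemma. Define three finite-valued assignments:

- $V_h^0$ records the shape of $B_k(h)$ and $Y$ on it. It also records the rounded messages at $h$ and at all stubs pointing toward $h$, up to and including the boundary.
- $V_h^1$ records, in addition, $\sigma$ on $B_k(h)$ and its boundary.
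- $V_h^2$ records, in addition, $\sigma'$ there.

Let $\lambda^0,\lambda^1,\lambda^2$ be their star PMFs under $L$. By Lemma B.4, the empirical star PMFs in the finite graph converge to these in distribution. In particular, their edge PMFs are symmetric.

**One sample.** The $V^1$-star of a node $v$ is determined by $\sigma_v$, the pin at $v$, and the values $V^1_{\bar h}$ and $U_h$ for $h\in v$. The first three of these determine $\mathcal F_k$ for every $h\in v$. Hence
$$H_L(\text{star}\mid\text{degree})\le\mathbb E_dH(q_d)+H_2(\alpha)+\bar d\,H_L(V^1_{\bar h}\mid\sigma_h)+\bar d\,H_L(U_h\mid\mathcal F_k).$$

By Lemma B.2, the sequence $V_h^1,\sigma_h,\sigma_{\bar h},V^1_{\bar h}$ is a Markov chain. With $y=H_L(V_h^1\mid\sigma_h)$, this gives
$$H_L(V^1_{\bar h}\mid\sigma_h)=y+H(\rho)-H(p),\qquad H_L(V_h^1,V^1_{\bar h})=2y+H(\rho).$$
The possibly large term $y$ cancels in $F$. Therefore
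$$\mathbb EF(\lambda^1)\le\Sigma+H_2(2\eta)+\bar d\eta. \tag{12}$$

**Two samples, from above.** By Lemma B.2(2), $(V^0,\sigma)$ and $(V^0,\sigma')$ have the same law under $L$. Subadditivity on the star and the chain rule on the edge give
$$F(\lambda^2)\le2F(\lambda^1)-F(\lambda^0)+\tfrac{\bar d}2\,\iota.$$
Here $\iota$ is the mutual information, given $(V_h^0,V^0_{\bar h})$, between the restrictions of $\sigma$ and $\sigma'$ to $W=B_k(h)\cup B_k(\bar h)$ and $\partial W$.

Sum out the remaining labels in a ball containing $W$. Lemma B.2(2) then shows that, given the shape, $Y$ and the exact messages, these restrictions are independent with law $\gamma_W$. The pair $(V_h^0,V^0_{\bar h})$ determines the outer messages to precision $\delta$, and hence $\gamma_W$ to precision $O_k(\delta)$.

The number of labelings of $W$ and $\partial W$ is bounded in terms of $k$. So $\iota\to0$ as $\delta\to0$, uniformly in $L$ and $\theta$. Since $k$ was chosen independently of $\delta$, we can now fix $\delta$ so small that
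$$F(\lambda^2)\le2F(\lambda^1)-F(\lambda^0)+\eta. \tag{13}$$

**Two samples, from below.** In the finite graph, $V^2$ determines $\sigma$ and $\sigma'$. Thus
$$H(V^2\mid M)\ge2H(\sigma\mid M,Y)\ge2H(\sigma\mid M)-C\eta n.$$
Insert Lemma A.4(2), compare with (2), and pass to the limit:
$$2(\Sigma+K^+)-C\eta\le K^++\mathbb EF(\lambda^2). \tag{14}$$

**The rule.** Combining (12), (13) and (14) yields
$$\mathbb EF(\lambda^0)\le-K^++o_\eta(1).$$
By Lemma B.3, $\chi_j(L)\to0$ almost surely as $j\to\infty$. Fix one $L$ that has this property, satisfies Lemma B.2, and has $F(\lambda^0)\le\mathbb EF(\lambda^0)$.

By the first inequality in (11), $\nu_h$ is a measurable function of the labeled and pinned branch behind $h$. By unimodularity, the same holds at every stub. Hence $V_h^0$ is a finite-valued measurable function of that branch.

We can approximate it, with arbitrarily small error probability, by a function $\Phi$ of a bounded part of the branch with values in the same finite set. Under $L$, the labeled tree is the tree of the model and the pins are independent bits. So $\Phi$ is a message passing rule, and $\lambda_\Phi$ can be made arbitrarily close to $\lambda^0$. Continuity of $F$ gives (6), which completes the proof. ∎
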